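# Sharp Bounds under Monotone Response and a Stochastically Monotone Instrument Are Uniformly Estimable with Three Treatments, but Not Always with Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park (2025) derives the sharp bound on average treatment effects under monotone treatment response and an instrument that is monotone in mean. If the instrument is monotone in first-order stochastic dominance, that bound can be improved by almost the whole range of the outcome. This paper asks how much of the improvement can be learned from a sample of size $n$. Outcomes lie in $[0,1]$, the instrument takes $L\ge2$ values of probability at least $1/(2L)$ each, and the target is the sharp lower bound on the effect of the second treatment over the first. With three treatments, the minimax error has exact order $\min\{1,L^2/\sqrt n\}$. With four or more treatments and $L\ge7$, it is at least $1/80$ for every $n$.

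Keywords: Monotone Instrumental Variables, Partial Identification, Minimax Lower Bounds

JEL classification: C13, C14

## 1 Introduction

Manski and Pepper (2000) bounded mean potential outcomes by combining monotone treatment response (MTR) with a monotone instrumental variable (MIV). Park (2025) obtains the sharp bound on the average treatment effect (ATE) under these assumptions, with one formula for any finite number of treatments. Any further improvement needs a stronger assumption, and Park's application suggests one. MIV is imposed there on log wages, but an argument for it would usually apply to every increasing function of wages. MIV on all these scales is first-order stochastic dominance. Dominance also follows from the model that Park considers better suited to the application, in which the instrument has a monotone direct effect (Manski and Pepper 2009), if the instrument is randomly assigned.

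This paper shows that the number of treatments governs whether the resulting sharp bound can be estimated. With three treatments and $L$ instrument values, a fixed small error requires a sample of order $L^4$, and this order suffices. With four treatments and seven instrument values, no sample size is enough in the worst case. The reason is that two interior treatment arms can pass a constraint back and forth and double it on each pass. A single interior arm cannot do so.

The dominance restriction is used by Blundell et al. (2007), who bound a distribution function one threshold at a time. Giustinelli (2011) studies quantile restrictions, and Mourifié, Henry and Méango (2020) use a joint version in the Roy model. The idea that observed masses at different outcome values can be added across instrument values comes from Kitagawa's (2021) analysis of independent instruments. Kurisu, Okamoto and Otsu (2026) extend MTR and MIV to outcomes that are themselves distributions, which is a different problem.

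Two recent papers give limits on sharp bounds. Boushehrian et al. (2026) show that analytic bounds with an independent instrument need exponentially many terms, a statement about formula length rather than sample size. Voronin (2025) shows that the value of a general linear program with estimated coefficients has no uniformly consistent estimator. That result leaves open which particular models are affected. To my knowledge, neither the three-treatment rate nor the failure at four treatments has been established before.

## 2 Theoretical Results

A population is a law of $(Y(1),\dots,Y(K),D,Z)$ with treatment $D\in\{1,\dots,K\}$ and instrument $Z\in\{1,\dots,L\}$, where $L\ge2$. We observe $n$ independent copies of $(Y,D,Z)$ with $Y=Y(D)$. Write $p_z=\mathrm P[Z=z]$. *Cell* $z$ is the population conditional on $Z=z$, and *group* $(d,y)$ consists of the units with $D=d$ and $Y=y$.

**Assumption 1** (Bounded outcomes). $Y(d)\in[0,1]$ for all $d$.

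**Assumption 2** (MTR). $Y(1)\le\dots\le Y(K)$.

**Assumption 3** (Stochastic MIV). $\mathrm P[Y(d)>t\mid z]$ is nondecreasing in $z$ for all $d$ and $t$.

Call a population *admissible* if it satisfies Assumptions 1–3. Let $\mathcal P_{K,L}$ be the set of laws of $(Y,D,Z)$ that come from admissible populations and have $p_z\ge1/(2L)$ for all $z$. The sharp lower bound $\theta(P)$ is the infimum of $\mathbb E[Y(2)-Y(1)]$ over the admissible populations that generate $P$. Its minimax risk is

$$R_n(K,L)=\inf_{\hat\theta}\sup_{P\in\mathcal P_{K,L}}\mathbb E_P|\hat\theta-\theta(P)|.$$

The benchmark is Park's lower bound for the same effect,

$$\sum_z p_z\max\Big\{\max_{z'\le z}\mathbb E[Y1\{D\le2\}\mid z']-\min_{z'\ge z}\mathbb E[Y\mid z'],\ 0\Big\}.$$

It depends on $2L$ conditional means. Standard concentration bounds therefore give its plug-in estimator an error of $O(\sqrt{L\log L/n})$, whatever $K$ is.

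Assumption 3 adds information through the following inequality. For $z\le z'$ and $y'<y$,

$$\mathrm P[Y(d)\ge y'\mid z']\ \ge\ \mathrm P[Y(d)\ge y\mid z]+\mathrm P[y'\le Y(d)<y\mid z'].\tag{1}$$

The gain can be nearly total. Let $Z$ be uniform with $L$ odd, and let $\gamma>0$ be small. In every cell, half the units have $(Y(1),Y(2))=(0,1-\gamma)$ and half have $(\gamma,1)$. The first type takes treatment 1 in odd cells and treatment 2 in even cells, and the second type does the opposite. Park's lower bound is zero. However, (1) forces $Y(2)\ge1-\gamma$ when $z\ge2$ and $Y(1)\le\gamma$ when $z\le L-1$. Hence $\theta\ge(1-2/L)(1-2\gamma)$.

**Proposition 1.** *There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $L\ge2$,*

$$c\min\{1,L^2/\sqrt n\}\ \le\ R_n(3,L)\ \le\ C\min\{1,L^2/\sqrt n\}.$$

Proofs not given in the text are in the Appendix. The upper bound also covers $K=2$, since one can add an unused third treatment. It rests on a continuity property. Define

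$$\rho(P,P')=\sum_z|p_z-p'_z|+\max_e\sup_{t_0\ge\dots\ge t_L}\Big|\sum_z\big(P[A_z\mid z]-P'[A_z\mid z]\big)\Big|,$$

where $A_z=\{D=e,\ t_z<Y\le t_{z-1}\}$ and the thresholds are real numbers.

**Lemma 1.** *If $P,P'\in\mathcal P_{3,L}$, then $|\theta(P)-\theta(P')|\le20L\,\rho(P,P')$.*

The lower bound has two factors of $L$. The first arises because iterating (1) maximizes a sum over monotone paths. For an $m\times m$ matrix $\omega$ of zeros and ones, let

$$\Lambda(\omega)=\max_{z_1\le\dots\le z_m}\sum_k\omega_{z_k,k}.$$

**Lemma 2.** *For every integer $N\ge1$, there are an integer $\ell\in[N/2,N]$ and laws $\Pi^+,\Pi^-$ on $2\ell\times2\ell$ zero-one matrices with the following properties.*

*(a) $3\ell/4\le\Lambda\le\ell$ under $\Pi^+$, and $\Lambda\le\ell/8$ under $\Pi^-$.*

*(b) Suppose that, given $\omega$, each entry yields an independent observation with law $Q_{\omega_{z,k}}$. If $Q_0$ and $Q_1$ are within $2^{-21}$ in total variation, the two laws of the observations are within $1/100$.*

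A path planted in a constant background can be detected at vanishing signal strength (Arias-Castro et al. 2008; Chatterjee and Zeitouni 2018). The proof therefore plants decoys under $\Pi^-$ at every scale. It borrows the idea of matching moments from Lepski, Nemirovski and Spokoiny (1999), and is related in spirit to the limited-independence percolation of Benjamini, Gurel-Gurevich and Peled (2012).

The second factor comes from MTR. A unit with $Y(1)\ge y$ and $Y(3)=y$ must have $Y(2)=y$. One uncertain mass in arm 1 can thus force mass into arm 2 in order $L$ different cells, and (1) adds these masses up. With a fourth treatment, the same cells can be reused indefinitely.

**Proposition 2.** *Let $K\ge4$ and $L\ge7$. There are laws $P^\infty,P^1,P^2,\ldots$ in $\mathcal P_{K,L}$, all with $Z$ uniform, such that*

$$\mathrm{TV}(P^k,P^\infty)\le2^{-k}\qquad\text{and}\qquad\theta(P^k)>\theta(P^\infty)+\tfrac1{40}\quad\text{for all }k.$$

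*Consequently $R_n(K,L)\ge1/80$ for every $n$.*

The proposition also restricts inference. Take any lower confidence limit for the ATE that has level $1-\alpha$ in all admissible populations. Under $P^k$, it falls short of the sharp bound by at least $1/40$ with probability at least $1-\alpha-n2^{-k}$.

Both lower bounds are worst-case statements. Their constructions leave some treatments unused in some cells, which Park's bounds also permit. I do not settle the case $K\ge4$, $L\le6$, which includes Park's application.

## 3 Numerical Example

This section gives the data for Proposition 2 and shows how the doubling occurs. For each *stage* $i=1,2,\dots$, put $\varepsilon_i=2^{1-i}/20$ and choose five *levels* $y_i^1>\dots>y_i^5$ in $(0.999,1)$. Stage $i+1$ lies entirely above stage $i$. Note that $\sum_{j>i}\varepsilon_j=\varepsilon_i$ and $\sum_i\varepsilon_i=1/10$. Table 1 defines $P^\infty$.

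**Table 1: Conditional masses of the groups $(D,Y)$ under $P^\infty$**

| Cell | In each stage $i$, in units of $\varepsilon_i$ | At $Y=1$ | Remaining mass |
|---|---|---|---|
| 1 | $(2,y^1)$: 3 | | $(2,0)$ |
| 2 | $(1,y^2)$: 2; $(2,y^5)$: 2 | $(3,1)$: 1/2 | $(2,0)$ |
| 3 | $(2,y^1)$: 3; $(3,y^2)$: 2; $(2,y^3)$: 1 | $(3,1)$: 1/10 | $(2,0)$ |
| 4 | $(2,y^1)$: 3; $(4,y^3)$: 1; $(2,y^4)$: 1 | | $(2,0)$ |
| 5 | $(2,y^1)$: 4; $(4,y^4)$: 1 | | $(2,0)$ |
| 6 | $(3,y^1)$: 3; $(3,y^5)$: 2 | $(3,1)$: 1/2 | none |
| $\ge7$ | | $(1,1)$: 1/5 | $(1,0)$ |

The law $P^k$ differs only in cell 1, where mass $2\varepsilon_k$ moves from $(2,y_k^1)$ to $(2,y_{k+1}^5)$.

Take any admissible population that generates one of these laws. Fix a stage $i$, measure mass in units of $\varepsilon_i$, and write

$$F_z(j)=\frac{\mathrm P[Y(2)\ge y_i^j\mid z]}{\varepsilon_i},\qquad G_z(j)=\frac{\mathrm P[Y(3)\ge y_i^j\mid z]-1/2}{\varepsilon_i}.$$

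For $x\in[0,1]$, an excess of $x\varepsilon_i$ above the stage becomes an excess of $2x\varepsilon_i$ at its bottom:

$$\mathrm P[Y(2)\ge y_{i+1}^5\mid Z=2]\ge8\varepsilon_{i+1}+x\varepsilon_i\ \Longrightarrow\ \mathrm P[Y(2)\ge y_i^5\mid Z=2]\ge8\varepsilon_i+2x\varepsilon_i.\tag{2}$$

*Proof.* The premise is a mass of $4+x$ units. Adding the groups with $D=2$ in cell 3 by (1) gives $F_4(3)\ge F_3(3)\ge8+x$. Adding group $(2,y^4)$ in cell 4 gives $F_5(4)\ge F_4(4)\ge9+x$.

In cells 4 and 5 we have $D\ge2$, so $Y(2)\le Y$. In cell 4, only 8 units of mass have $Y>y^3$. Hence mass at least $x$ in group $(4,y^3)$ has $Y(2)=y^3$, and so $Y(3)=y^3$. In cell 5, only 9 units have $Y>y^4$, so mass at least $x$ has $Y(3)=y^4$.

Cell 6 reveals $G_6(4)=8$. Apply (1) to these two forced masses and then to group $(3,y^2)$ in cell 3. This gives in turn

$$G_5(3)\le8-x,\qquad G_4(2)\le8-2x,\qquad G_2(1)\le G_3(1)\le6-2x.$$

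In cell 2 we have $D\le3$, so $Y(3)\ge Y$. The units with $Y\ge y^1$ already contribute 4 to $G_2(1)$. Hence at most $2-2x$ of group $(1,y^2)$ has $Y(3)\ge y^1$, and at least $2x$ has $y^2\le Y(2)<y^1$. Adding $F_1(1)=6$ and group $(2,y^5)$ by (1) gives $F_2(5)\ge8+2x$. ∎

Under $P^k$, cell 1 supplies the premise of (2) at $i=k$ with $x=1$. The conclusion at stage $i$ is the premise at stage $i-1$. Iterating down to stage 1 gives $\mathrm P[Y(2)\ge y_1^5\mid z]\ge1/2$ for all $z\ge2$. In cell 1 this probability is $3/10$. Cells $z\ge7$ imply $\mathbb E[Y(1)\mid z]\le1/5$ in every cell. Therefore

$$\theta(P^k)\ \ge\ \frac3{10}-\frac1{5L}-0.001.\tag{3}$$

Under $P^\infty$, nothing starts the doubling. The Appendix exhibits admissible populations for all these laws, including one for $P^\infty$ with a smaller ATE.

Infinite support is inessential. Rounding all levels above stage $k$ up to 1 preserves admissibility and all of these bounds. Thus with $5k+2$ outcome values, a risk below $1/160$ requires $n\ge2^{k-1}$.

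## References

Arias-Castro, E., E. J. Candès, H. Helgason and O. Zeitouni. 2008. "Searching for a trail of evidence in a maze." *Annals of Statistics* 36(4):1726–1757.

Benjamini, I., O. Gurel-Gurevich and R. Peled. 2012. "On k-wise independent distributions and Boolean functions." arXiv:1201.3261.

Blundell, R., A. Gosling, H. Ichimura and C. Meghir. 2007. "Changes in the distribution of male and female wages accounting for employment composition using bounds." *Econometrica* 75(2):323–363.

Boushehrian, A., M. R. Badri, S. Akbari and N. Kiyavash. 2026. "Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models." arXiv:2604.12802.

Chatterjee, S. and O. Zeitouni. 2018. "Thresholds for detecting an anomalous path from noisy environments." *Annals of Applied Probability* 28(5):2635–2663.

Giustinelli, P. 2011. "Non-parametric bounds on quantiles under monotonicity assumptions: with an application to the Italian education returns." *Journal of Applied Econometrics* 26(5):783–824.

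Kitagawa, T. 2021. "The identification region of the potential outcome distributions under instrument independence." *Journal of Econometrics* 225(2):231–253.

Kurisu, D., Y. Okamoto and T. Otsu. 2026. "Monotone response for random objects." arXiv:2608.00772.

Lepski, O., A. Nemirovski and V. Spokoiny. 1999. "On estimation of the $L_r$ norm of a regression function." *Probability Theory and Related Fields* 113:221–253.

Manski, C. F. and J. V. Pepper. 2000. "Monotone instrumental variables: with an application to the returns to schooling." *Econometrica* 68(4):997–1010.

Manski, C. F. and J. V. Pepper. 2009. "More on monotone instrumental variables." *Econometrics Journal* 12:S200–S216.

Mirsky, L. 1971. "A dual of Dilworth's decomposition theorem." *American Mathematical Monthly* 78(8):876–877.

Mourifié, I., M. Henry and R. Méango. 2020. "Sharp bounds and testability of a Roy model of STEM major choices." *Journal of Political Economy* 128(8):3220–3283.

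Park, K. 2025. "Sharp bound for average treatment effects with monotone instrument variables." Manuscript, Stanford University.

van der Vaart, A. W. and J. A. Wellner. 1996. *Weak Convergence and Empirical Processes.* Springer.

Voronin, A. 2025. "The linear programming approach to partially identified models." arXiv:2503.14940.

## Appendix

### Proof of Lemma 1

**Step 1: Describing a population.** We often suppress the index $z$. For $t\in[0,1)$, let $\mu_e(t)=\mathrm P[D=e,Y>t\mid z]$ and $\pi_e=\mathrm P[D=e\mid z]$. Define

$$\begin{aligned}B(t)&=\mathrm P[Y(1)>t,D\ne1\mid z],&T(t)&=\mathrm P[Y(3)\le t,D\ne3\mid z],\\U(t)&=\mathrm P[Y(2)>t,D=1\mid z],&V(t)&=\mathrm P[Y(2)>t,D=3\mid z],\end{aligned}$$

and the nonincreasing functions

$$u^-=\mu_1,\quad u^+(t)=\pi_1-\sup_{s\le t}\big(T(s)-\pi_2+\mu_2(s)\big)_+,$$

$$v^-(t)=\sup_{s\ge t}\big(B(s)-\mu_2(s)\big)_+,\quad v^+=\mu_3.$$

An admissible population satisfies three conditions.

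- (i) $B\ge0$ is nonincreasing in $t$, and $\mu_1+B$ is nondecreasing in $z$.
- (ii) $T\ge0$ is nondecreasing in $t$, and $\pi_3-\mu_3+T$ is nonincreasing in $z$.
- (iii) $U\in[u^-,u^+]$ and $V\in[v^-,v^+]$ are nonincreasing in $t$, and $S=\mu_2+U+V$ is nondecreasing in $z$.

Conversely, take functions that satisfy (i)–(iii). Passing to right limits preserves the conditions and all integrals. In each cell, quantile coupling gives $Y(2)\ge Y$ on $\{D=1\}$ with tail $U$, and $Y(2)\le Y$ on $\{D=3\}$ with tail $V$. Since $B\le\mu_2+V$, it then gives $Y(1)\le Y(2)$ on $\{D\ne1\}$ with tail $B$. The same argument gives $Y(3)\ge Y(2)$ from $T$. The result is admissible, and its ATE in cell $z$ is $\int_0^1(S-\mu_1-B)\,dt$.

**Step 2: Eliminating the middle arm.** Fix $B$ and $T$. Put $a=\mu_2+u^-+v^-$ and $b=\mu_2+u^++v^+$. For $t'\le t$, put

$$c(t',t)=\mu_2(t')-\mu_2(t)+\max\{0,\ u^-(t')-u^+(t),\ v^-(t')-v^+(t)\}.$$

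We claim that (iii) has a solution if and only if $u^-\le u^+$, $v^-\le v^+$, and

$$a_j(t_j)+\sum_{z=j+1}^kc_z(t_z,t_{z-1})\le b_k(t_k)\quad\text{for all }j\le k\text{ and }t_j\ge\dots\ge t_k.\tag{4}$$

Moreover, the smallest attainable $S_k(t)$ is the supremum of the left side subject to $t_k=t$, and one solution attains it for all $k$ and $t$.

Any solution has $a\le S\le b$ and

$$S(t')\ge S(t)+c(t',t).\tag{5}$$

Chaining these inequalities proves necessity and shows that $S$ is at least the stated supremum.

For sufficiency, define $S$ as that supremum. Then $a\le S\le b$, and $S$ is nondecreasing in $z$ because $c(t,t)=0$. For $t'\le t\le t''$,

$$a(t)+c(t',t)\le a(t'),\qquad c(t',t)+c(t,t'')\le\max\{c(t',t''),\ a(t')-b(t'')\}.$$

Both follow from $u^-\le u^+$, $v^-\le v^+$ and monotonicity. The term $a(t')-b(t'')$ covers the case in which one $c$ uses its $u$-term and the other its $v$-term. Now $S_k(t)$ is the larger of $a_k(t)$ and $\sup_{t''\ge t}[S_{k-1}(t'')+c_k(t,t'')]$, and $S_{k-1}\le b_k$. So (5) holds.

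It remains to split the nonincreasing function $W=S-\mu_2$. Let $f=\max\{u^-,W-v^+\}$, which is at most $\min\{u^+,W-v^-\}$. Set

$$U(t)=\sup_s\big[f(s)+\min\{0,W(t)-W(s)\}\big],\qquad V=W-U.$$

Both are nonincreasing, and $U\ge f$. We check that the bracket is at most $\min\{u^+(t),W(t)-v^-(t)\}$.

- For $s\ge t$, the bracket is $f(s)\le u^+(s)\le u^+(t)$. Also $u^-(s)\le u^-(t)\le W(t)-v^-(t)$, and (5) gives $W(s)-v^+(s)\le W(t)-v^-(t)$.
- For $s<t$, the bracket is $f(s)-W(s)+W(t)\le W(t)-v^-(s)\le W(t)-v^-(t)$. Also $W(t)-v^+(s)\le W(t)-v^+(t)\le u^+(t)$, and (5) gives $u^-(s)-W(s)+W(t)\le u^+(t)$.

This proves the claim. Expanding every maximum and supremum, the solvability conditions become a family of inequalities

$$\text{a sum of at most }L+1\text{ values of }B\text{ or }T\ \le\ \text{a signed sum of at most }4(L+1)\text{ data terms}.\tag{6}$$

A data term is a probability $\mathrm P[D=e,\ t'<Y\le t\mid z]$. The list of inequalities does not depend on $P$, and $B$ and $T$ enter only with positive signs.

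**Step 3: Changing the data.** Let $(B,T,U,V)$ describe an admissible population for $P$, and let $(B^\circ,T^\circ)$ come from one for $P'$. Write $\rho=\rho(P,P')$ and $\delta=6(L+1)\rho$. Each data term changes by at most $\rho$ from $P$ to $P'$.

For nonincreasing functions $g_z$, define $\Phi(g)_1=g_1$ and

$$\Phi(g)_{z+1}(t)=\max\Big\{g_{z+1}(t),\ \sup_{s\ge t}\big[\Phi(g)_z(s)+\mu'_{1,z}(s)-\mu'_{1,z+1}(s)\big]\Big\}.$$

This is the smallest family above $g$ with the two monotonicity properties in (i) under $P'$. When the recursion is unrolled, the data enter through expressions

$$\mu'_{1,j}(t_j)+\sum_{k=j+1}^{z-1}\big[\mu'_{1,k}(t_k)-\mu'_{1,k}(t_{k-1})\big]-\mu'_{1,z}(t_{z-1}),\qquad t_j\ge\dots\ge t_{z-1}.$$

Each is within $2\rho$ of its value under $P$. The corresponding operator for $P$ fixes $B$, so $B\le\Phi(B)\le B+2\rho$.

Set $B'=\max\{\Phi(B)-\delta,\Phi(0)\}$. It satisfies (i) under $P'$, and $B-\delta\le B'\le B+2\rho$. Since $\Phi(0)\le B^\circ$, at every point

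$$B'\le B^\circ\qquad\text{or}\qquad B'\le B+2\rho-\delta.$$

Reversing the directions of $z$ and $t$ gives a function $T'$ that satisfies (ii) under $P'$ and has the same properties relative to $T$ and $T^\circ$.

Consider one inequality (6) for $(B',T')$ under $P'$. If every term on its left is at most the corresponding value of $B^\circ$ or $T^\circ$, it holds. Otherwise its left side exceeds that for $(B,T)$ by at most $2(L+1)\rho-\delta=-4(L+1)\rho$, and it holds again.

By Step 2, $(B',T')$ extends to an admissible population for $P'$. Comparing the left sides of (4) term by term shows that we can take $S'\le S+\delta$. The ATE therefore increases by at most $2\delta+2\rho\le20L\rho$. Take the infimum over populations for $P$, and then exchange $P$ and $P'$. ∎

### Proof of Lemma 2

We mark integer sites $(s,u)$, where $s$ is *time* and $u$ is *position*. A *path* is a sequence of marked sites with increasing times and $|\Delta u|\le\Delta s$ at each step. It is *strict* if $|\Delta u|<\Delta s$ at each step. Put

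$$b_j=2^{j+4},\qquad\ell_0=w_0=1,\qquad\ell_{j+1}=b_j^2\ell_j,\qquad w_{j+1}=2b_j\ell_j.$$

Then $w_j\le\ell_j$ and $\sum_{j\ge0}1/b_j=1/8$.

A block of order $j$ spans $\ell_j$ times and $w_j$ positions and has a sign. A block of order 0 is a single site, marked exactly when it is positive. A block of order $j+1$ contains $b_j$ parallel *tracks*, starting $2\ell_j$ positions apart. Each track holds one block of order $j$ in each of $b_j^2$ consecutive time slots. The slots are grouped into $b_j$ *runs* of $b_j$ slots.

In a positive block, the sub-blocks of one uniformly chosen track are positive. In a negative block, the sub-blocks of one uniformly chosen run, across all tracks, are positive. All other sub-blocks are negative, and sites outside sub-blocks are unmarked. Given their signs, sub-blocks are drawn independently.

Choose $J$ with $\ell_J\le N<\ell_{J+1}$, and let $q=\lfloor N/\ell_J\rfloor<b_J^2$ and $\ell=q\ell_J$. Place $q$ independent blocks of order $J$ one after another at the same positions in $\{1,\dots,\ell\}^2$. They are all positive for $\Pi^+$ and all negative for $\Pi^-$. Set $\omega_{s+u,\,s-u+\ell}=1$ for marked sites $(s,u)$, and set all other entries to zero. The ones counted by $\Lambda$ form a path, and every strict path can be counted. In particular $\Lambda\le\ell$.

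**(a)** The tracks are too far apart for a path to meet two sub-blocks in the same slot. In a negative block of order $j+1$, only a fraction $1/b_j$ of the slots contain a positive sub-block. By induction, $\Lambda\le\ell\sum_j1/b_j\le\ell/8$ under $\Pi^-$.

Strict paths in consecutive order-$j$ blocks of one track can be joined after deleting the first $w_j-1$ times of each block. The fraction of times lost is zero for $j=0$ and at most $2/b_{j-1}$ otherwise. Following the positive tracks gives $\Lambda\ge3\ell/4$ under $\Pi^+$.

**(b)** Let $\tau_j$ be the total variation distance between the observations from a positive and a negative block of order $j$. Write $b=b_j$. Divide a block of order $j+1$ into $b^2$ *strings*, one for each track and run. The laws of an all-positive and an all-negative string differ by at most $2b\tau_j$ in $L^1$.

Let $M_I$ be the law of the observations when exactly the strings in $I$ are positive. For $|I|=b$, telescoping the product twice gives

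$$\Big\|M_I-M_\emptyset-\sum_{i\in I}(M_{\{i\}}-M_\emptyset)\Big\|_1\le\binom b2(2b\tau_j)^2.$$

Each string lies in $I$ with probability $1/b$, whether $I$ is a random track or a random run. The linear terms therefore cancel, and $\tau_{j+1}\le2b_j^4\tau_j^2$. Since $\tau_0\le2^{-21}=1/(32b_0^4)$, induction gives $\tau_j\le1/(32b_j^4)$. The overall distance is at most $q\tau_J<1/100$. ∎

### Proof of Proposition 1

**Upper bound.** We may assume $n\ge L^4$. Let $\hat P$ be the empirical law, with conditional probabilities set to zero in empty cells, and define

$$\hat\theta=\min\Big\{1,\ \inf_{P'\in\mathcal P_{3,L}}\big[\theta(P')+20L\rho(\hat P,P')\big]\Big\}.$$

Increasing homeomorphisms of $[0,1]$ preserve $\mathcal P_{3,L}$ and $\rho$. Hence $\hat\theta$ is continuous once the treatments, the instruments and the weak ordering of $0,Y_1,\dots,Y_n,1$ are fixed, so it is measurable. Lemma 1 and the triangle inequality give $|\hat\theta-\theta(P)|\le20L\rho(\hat P,P)$.

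Fix $e$ and an admissible population for $P$. Let $H_z$ be the distribution function of $Y(e)$ in cell $z$, and write $Y(e)=H_Z^{-1}(\xi)$ with $\xi$ uniform and independent of $Z$. In cell $z$, the event $t_z<Y(e)\le t_{z-1}$ is $\xi\in I_z=(H_z(t_z),H_z(t_{z-1})]$. By Assumption 3, the intervals $I_z$ are disjoint and ordered. Consider, over all such systems of intervals, the functions

$$f=\sum_zp_z^{-1}1\{Z=z,\ D=e,\ \xi\in I_z\}.$$

They satisfy $0\le f\le2L$, $\mathbb Ef\le1$ and $\mathbb Ef^2\le2L$. Rounding the $2L$ ordered endpoints to a grid of mesh $1/(Lq)$ gives at most $\binom{Lq+2L}{2L}\le(5q)^{2L}$ brackets of squared $L^2$ size at most $4L/q$.

Lemma 3.4.2 of van der Vaart and Wellner (1996) states that, for a class with $\mathbb Ef^2<\sigma^2$ and $|f|\le M$,

$$\mathbb E\sup_f|\mathbb E_nf-\mathbb Ef|\le\frac{C\mathcal J}{\sqrt n}\Big(1+\frac{\mathcal JM}{\sigma^2\sqrt n}\Big),\qquad\mathcal J=\int_0^\sigma\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon.$$

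Here $\mathbb E_n$ is the sample mean and $N_{[\,]}$ is the $L^2$ bracketing number. With $\sigma=2\sqrt L$ we have $\mathcal J=O(L)$. So the supremum $\Xi$ of these deviations over $f$ and $e$ has mean $O(L/\sqrt n)$.

Let $\zeta=\max_z|\hat p_z/p_z-1|$, so that $\mathbb E\zeta^2\le2L^2/n$. If $\zeta\le1/2$, then $\rho(\hat P,P)\le\zeta+\Xi+2\zeta(1+\Xi)\le3\zeta+2\Xi$. Otherwise the estimation error is at most $1<2\zeta$. The upper bound follows.

**Lower bound.** We use Le Cam's inequality. Suppose that $\theta\le v$ under one prior, $\theta\ge v+g$ under another, and the two laws of the sample are within $\tau$ in total variation. Then the minimax risk is at least $g(1-\tau)/2$.

Take $Z$ uniform. If $L<80$, let cell 1 have $D=2$ and $Y\sim\text{Bernoulli}(p)$, and let all other cells have $(D,Y)=(1,0)$. Then $\theta=p$, and comparing $p=1/2$ with $p=1/2+1/(4\sqrt n)$ proves the claim.

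For $L\ge80$, apply Lemma 2 with $N=\lfloor L/10\rfloor$ and set

$$m=2\ell,\quad w=\frac1{4m},\quad h=\min\Big\{\frac{2^{-21}}{\sqrt n},\frac1{8\ell N}\Big\},\quad\varepsilon=h\ell,\quad a_j=\frac14+\frac\varepsilon8+j\varepsilon.$$

Choose $y_1>\dots>y_m>t_1>t_1'>\dots>t_N>t_N'$ in $(1-\varepsilon,1)$. Given $\omega$, let $x=(\Lambda/\ell-1/8)_+$. Then $x=0$ under $\Pi^-$, and $5/8\le x\le1$ under $\Pi^+$.

We specify the responses $(Y(1),Y(2),Y(3))$ cell by cell. Responses are only ever raised from one cell to the next, so Assumption 3 holds. Unless stated otherwise, a unit has response $(0,0,0)$ and takes $D=1$. There are always enough zero units because $N\varepsilon\le1/8$.

*Cells $1,\dots,m$.* Following Mirsky (1971), give each one in $\omega$ a rank. The rank is the length of the longest sequence of ones ending there with rows weakly increasing and columns strictly increasing. Entries of equal rank lie in different rows, and their columns weakly decrease as the row increases. Cell $z$ contains:

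- mass $w$ with response $(y_k,y_k,y_k)$ for each $k$;
- for each $i\le\ell$, a batch of mass $h$ with response $(y_k,1,1)$, where $k$ is the column of the latest entry of rank $i$ in rows $1,\dots,z$, or with response $(0,1,1)$ if there is no such entry;
- spare mass $\varepsilon$ with response $(0,1,1)$.

Assign $D=3$ to the batches with no entry in row $z$, and to enough spare units to reach mass $\varepsilon$. The data have mass $w+h\omega_{z,k}$ at $(1,y_k)$, mass $\varepsilon$ at $(3,1)$, and the rest at $(1,0)$.

*Cell $m+1$.* Let *state* $j$ consist of mass $a_j+x\varepsilon$ at $(1,1,1)$, mass $(2-x+jx)\varepsilon$ at $(0,1,1)$, and mass $\varepsilon$ at $(0,0,1)$. In cell $m$, the mass with $Y(1)>0$ is $1/4+h\Lambda\le a_0+x\varepsilon$, and the nonzero mass is $1/4+2\varepsilon\le a_0+2\varepsilon$. So we can raise responses to state 0. Assign $D=2$ to everyone, which reveals $\mathrm P[Y(2)=1\mid Z=m+1]=a_0+2\varepsilon$.

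*Rounds $j=1,\dots,N$.* Each round starts from state $j-1$ and uses two cells. Write $t=t_j$ and $t'=t_j'$.

- In the first cell, raise $x\varepsilon$ of the zero units to $(t,t,t)$ and $(1-x)\varepsilon$ of the $(0,1,1)$ units to $(t,1,1)$. Assign $D=3$ to the $(1,1,1)$ units and to $(1-x)\varepsilon$ of the $(0,0,1)$ units. The data have mass $a_j$ at $(3,1)$, mass $\varepsilon$ at $(1,t)$, and the rest at $(1,0)$.
- In the second cell, raise $(t,1,1)$ to $(1,1,1)$, raise $(0,0,1)$ to $(0,t',1)$, and raise $(1-x)\varepsilon$ of the zero units to $(0,0,t)$. Assign $D=3$ when $Y(3)=t$, and $D=2$ when $Y(2)=t'$. The data have mass $a_j$ at $(1,1)$, mass $\varepsilon$ at each of $(3,t)$ and $(2,t')$, and the rest at $(1,0)$.

Rounding positive outcomes up to 1 and raising $x\varepsilon$ of the zero units to $(0,0,1)$ then gives state $j$.

*Remaining cells.* There are at least $L/2$ of them. From state $N$, raise $(1-x)\varepsilon$ of the $(0,1,1)$ units to $(1,1,1)$. Everyone takes $D=1$, and $Y$ is Bernoulli with mean $a_N+\varepsilon$.

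*Separation.* Under $\Pi^-$, each cell has mass at most $2\varepsilon$ with $Y(2)\ne Y(1)$. So $\theta\le2\varepsilon\le N\varepsilon/4$.

Under $\Pi^+$, take any admissible population that generates the data. Applying (1) along a sequence that attains $\Lambda$ gives $\mathrm P[Y(1)\ge y_m\mid Z=m]\ge a_0+x\varepsilon$. By (1) and induction, both cells of round $j$ have mass at least $a_j+x\varepsilon$ with $Y(1)\ge t_j$. In the second cell, at least $x\varepsilon$ of this mass lies in group $(3,t_j)$ and so has $Y(2)=t_j$. A further $\varepsilon$ has $Y(2)=t_j'$.

Applying (1) to arm 2 from cell $m+1$ onward, each remaining cell has mass at least $a_N+2\varepsilon+Nx\varepsilon$ with $Y(2)>1-\varepsilon$. Its ATE is thus at least $Nx\varepsilon$. Hence $\theta\ge5N\varepsilon/16$, and the two priors are separated by $g=N\varepsilon/16$.

*Indistinguishability.* The data in cells $z>m$ do not depend on $\omega$. In each cell $z\le m$, split group $(1,0)$ into labelled parts of masses $w-h\omega_{z,k}$ for $k\le m$, and one part of mass $1/2-\varepsilon$. Revealing the labels can only help the statistician.

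With a Poisson$(n)$ sample size, entry $(z,k)$ yields two independent Poisson counts with means $n(w\pm h\omega_{z,k})/L$, independently across entries. The Kullback–Leibler divergence of $Q_1$ from $Q_0$ is at most $2nh^2/(Lw)\le2nh^2$. By Pinsker's inequality, their total variation distance is at most $h\sqrt n\le2^{-21}$, so Lemma 2(b) applies. The Poisson sample size is at least $n$ with probability at least $1/2$, so the two laws of a sample of size $n$ are within $1/50$.

Le Cam's inequality gives $R_n(3,L)\ge N\varepsilon/33$. Finally, $N\varepsilon=\min\{2^{-21}N\ell/\sqrt n,\ 1/8\}$, and $N\ell$ has order $L^2$. ∎

### Proof of Proposition 2

For $x\in\{0,1\}$, we construct an admissible population that generates $P^\infty$. In cells 1–6, $Y(2)$ equals 0 or a level. The outcome $Y(3)$ equals 1 with probability $1/2$, and otherwise equals 0 or a level. Table 2 gives their laws in the notation of Section 3.

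**Table 2: Upper tails of $Y(2)$ and $Y(3)$ in every stage**

| Cell | $F_z(1),\dots,F_z(5)$ | $G_z(1),\dots,G_z(5)$ |
|---|---|---|
| 1 | $6,\ 6,\ 6,\ 6,\ 6$ | $6-2x,\ 6,\ 6,\ 6,\ 8$ |
| 2 | $6,\ 6+2x,\ 6+2x,\ 6+2x,\ 8+2x$ | $6-2x,\ 6,\ 6,\ 6,\ 8$ |
| 3 | $7+x,\ 7+x,\ 8+x,\ 8+x,\ 8+2x$ | $6-2x,\ 8-2x,\ 8-2x,\ 8-2x,\ 8$ |
| 4 | $8,\ 8,\ 8+x,\ 9+x,\ 10$ | $8-2x,\ 8-2x,\ 8-x,\ 8-x,\ 10$ |
| 5 | $9,\ 9,\ 9,\ 9+x,\ 10$ | $8-x,\ 8-x,\ 8-x,\ 8,\ 10$ |
| 6 | $9,\ 9,\ 9,\ 9+x,\ 10$ | $8,\ 8,\ 8,\ 8,\ 10$ |

The mass at $y^1$ is the first entry minus half the last, and the other masses are successive differences. All are nonnegative. Each entry is nondecreasing in $z$, so arms 2 and 3 satisfy Assumption 3.

*Coupling the interior arms.* The following units are *tied*, meaning that $Y(2)=Y(3)$ equals the stated level. Masses are in units of $\varepsilon_i$.

- In cell 2: $2-2x$ at $y^1$, $2x$ at $y^2$, and $2$ at $y^5$.
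- In cell 4: $x$ at $y^3$ and $1-x$ at $y^5$.
- In cell 5: $x$ at $y^4$ and $1-x$ at $y^5$.

Both marginal laws contain these masses. Give every other unit with $Y(2)>0$ the outcome $Y(3)=1$. This is possible because $\mathrm P[Y(2)>0\mid z]\le10\varepsilon_1=1/2$. Thus $Y(2)\le Y(3)$.

*Treatments.* Units in cells 1–5 take $D=2$, with the following exceptions.

- In cell 2, units tied at $y^1$ or $y^2$ take $D=1$ and have $Y(1)=y^2$. Units with $Y(3)=1$ take $D=3$.
- In cell 3, units with $Y(3)=y^2$ take $D=3$. So do units with $Y(3)=1$ whose $Y(2)$ is not a level $y^1$ or $y^3$. The latter have mass $1/2-4/10=1/10$.
- In cells 4 and 5, tied units take $D=4$ and have $Y(4)=y^3$ and $Y(4)=y^4$, respectively.

Everyone in cell 6 takes $D=3$. These assignments reproduce the first six rows of Table 1.

When $x=0$, make one adjustment: in cells 4–6, lower $Y(2)$ from $y_1^5$ to 0. None of these outcomes is observed. In stage 1, the entries $F_z(5)$ fall from 10 to 9, which still exceeds $F_3(5)=8$.

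*Arm 1.* Set the unspecified values of $Y(1)$ in cells 1 and 2 to zero. In cells 3–6, set $Y(1)=Y(2)$ for the fifth of the units with the largest $Y(2)$, and $Y(1)=0$ for the rest. The tail of $Y(1)$ is then the minimum of $1/5$ and the tail of $Y(2)$. In cell 2 it is at most this minimum. Hence arm 1 satisfies Assumption 3.

*Arm 4.* Set the unspecified values of $Y(4)$ to $Y(3)$ in cells 1–4, and to 1 in cells 5 and 6. Only the comparison of cells 4 and 5 needs checking. In cell 5, the only mass below 1 is $\varepsilon_i$ at each $y_i^4$. Cell 4 has mass $(1+2x)\varepsilon_i\ge\varepsilon_i$ at the lower level $y_i^5$, so dominance holds. For $d>4$, set $Y(d)=Y(4)$.

*Cells $z\ge7$.* Take the responses of cell 6, round all positive outcomes up to 1, and assign $D=1$. This gives the last row of Table 1 and completes an admissible population.

For $P^k$, take $x=1$. In cell 1, raise $Y(2)$ from $y_k^1$ to $y_{k+1}^5$ on mass $2\varepsilon_k$. These units have $Y(3)=1$, so MTR is preserved. The only entry of Table 2 that changes is $F_1(5)$ in stage $k+1$, which rises to $10=F_2(5)$. Hence $P^k\in\mathcal P_{K,L}$, and $\mathrm{TV}(P^k,P^\infty)=2\varepsilon_k/L\le2^{-k}$.

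For $P^\infty$, take $x=0$. Then $\mathrm P[Y(2)>0\mid z]$ is $6/20$ in cell 1, $8/20$ in cells 2 and 3, and $9/20$ afterwards. Also $\mathbb E[Y(1)\mid z]\ge1/5-0.001$ for $z\ge2$. Therefore

$$\theta(P^\infty)\le\frac14-\frac1{20L}+0.001.$$

Together with (3) and $L\ge7$, this gives

$$\theta(P^k)-\theta(P^\infty)\ge\frac{1-3/L}{20}-0.002>\frac1{40}.$$

Le Cam's inequality yields $R_n(K,L)\ge(1-n2^{-k})/80$ for every $k$. Letting $k\to\infty$ completes the proof. ∎
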